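# Collision Freezing and the Age of Information of Large CSMA/CA Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study $N$ nodes that report to a monitor over slotted CSMA/CA, with one-slot packets and uniform back-off counters that are frozen in collision slots. The contention windows are nondecreasing, at least 2, and independent of $N$. We ask what freezing does to the age of information (AoI), and we answer without a decoupling approximation. If the windows level off at a value $w$, the saturated network has average AoI $\bar\Delta=(1+o(1))N\log_wN/\phi_w(2N)$, where $\phi_w$ is an explicit log-periodic function. Without freezing, its AoI is exponential in $N$. With Bernoulli arrivals and first-come first-served buffers, the reciprocal of this expression is asymptotically the largest packet rate with finite AoI. If the windows are unbounded, as in binary exponential back-off, the saturated AoI exceeds every constant multiple of $N\ln N$ for infinitely many $N$. Among these window rules, the saturated value of $\limsup\bar\Delta/(N\ln N)$ is smallest exactly when the windows level off at 7, and it is then about 1.237.

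## I. Introduction

The age of information measures how old the newest update held by a monitor is [2]. When many devices share a channel, their number is often unknown to them. CSMA/CA is meant to cope with this by enlarging the contention window after each collision.

Most analyses of CSMA/CA follow Bianchi [3] and assume that a node meets collisions independently, with a fixed probability. Counter freezing is known to violate this assumption, because only recent transmitters can use the slot after a busy one. Refined throughput models that account for this appear in [4]–[6]. Heavy-tailed access delays under exponential back-off were found in approximate models in [7], [8]. Rigorous results for interacting back-off processes include instability with an infinite population [9], [11], stability of polynomial back-off with queues [10], and recurrence criteria for saturated exponential back-off [12]. These four works use geometric waiting times and no freezing.

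The AoI of collision-free CSMA was optimized in [13]. Li, Dong, Pan and Fan [1] considered a protocol with collisions, in which windows double without limit and counters pause in collision slots. Their decoupled Markov chain treats the pause as a slowdown of the countdown.

In this paper we ask whether a network with this pause needs growing windows at all. We keep the protocol of [1] and allow any nondecreasing sequence of windows, at least 2 and independent of $N$. We prove three results.

- For bounded windows, we find the asymptotic AoI of the saturated network. Its order is $N\ln N$, whereas the decoupled chain predicts $N^2/\ln^2N$.
- For bounded windows and the queued traffic of [1], we find the asymptotic threshold packet rate for finite AoI.
- No unbounded window sequence gives the saturated network an AoI of $O(N\ln N)$. This needs no regularity beyond monotonicity, and it is the main technical result.

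The reason for the first two results is that freezing turns each collision into an elimination contest. Such contests have been built into protocols deliberately [16]. The function $\phi_w$ is also classical: it describes the probability that a geometric sample has a unique maximum [14], [15]. The proof of the third result uses Aldous's observation [9] that contention adds up over many time scales. To our knowledge, the three results themselves are new.

Section II gives the model and Section III the results. Section IV evaluates the constants, and Section V concludes. The proofs of the theorems are in the Appendix.

## II. System Model

There are $N\ge2$ nodes, and a transmission takes one slot. A *window rule* is a sequence of integers
$$2\le w_0\le w_1\le w_2\le\cdots$$
that does not depend on $N$. Its *cap* is $w=\lim_s w_s\le\infty$. The rule in [1] is $w_s=2^sw_0$.

A node entering stage $s$ draws a counter uniformly from $\{0,\dots,w_s-1\}$, effective from the next slot. All draws are independent. In each slot, the nodes that have a packet and a zero counter transmit.

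- If two or more nodes transmit, each of them enters its next stage. All other counters are frozen.
- Otherwise, all positive counters decrease by one. A lone transmitter delivers its packet, and its next packet starts in stage 0.

This is the freezing rule stated in [1, Sec. II]. It differs from the IEEE 802.11 standard, where no station can use the slot after a collision [6].

We consider two kinds of traffic. In the *saturated network*, all nodes start in stage 0, always contend, and send a fresh sample at each attempt. In the *queued network* of [1], each node starts empty and receives a packet at the end of each slot with probability $p>0$. Packets wait in an infinite first-come first-served buffer.

Let $\Delta_n(m)$ be the time from the generation of the newest delivered packet of node $n$ to slot $m$, with $\Delta_n(m)=m$ before the first delivery. The average AoI is
$$\bar\Delta=\limsup_{M\to\infty}\frac1{NM}\sum_{m=1}^M\sum_{n=1}^N\mathbb E\Delta_n(m).$$
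Asymptotic notation refers to $N\to\infty$ with the window rule fixed. The positive constants $c$ and $C$ may depend on the rule.

## III. Transmission Behavior and Average AoI

### A. An Equivalent Transmission Model

Divide time into *rounds*, ending a round after every slot without a collision. A positive counter then decreases once per round. The nodes whose counters are zero at the start of a round are its *participants*.

A participant keeps transmitting for as long as it collides and draws zero. Define its *bid* $b_n$ as one plus the number of consecutive zeros it would draw if all its attempts collided. Other nodes bid 0. Let $\mathcal F_t$ record who transmitted in each slot before round $t$.

**Proposition 1.** *The saturated network has the following properties.*

1. *The length of a round is one plus the second largest bid. A node delivers, or wins, exactly when it has the unique largest bid.*
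2. *Given $\mathcal F_t$, the counters are independent. The counter of node $n$, in stage $s$, is uniform on $\{0,\dots,R_n-1\}$ for an $\mathcal F_t$-measurable $R_n\le w_s$. The bids are conditionally independent, and*
$$\Pr\{b_n\ge k\mid\mathcal F_t\}=\frac1{R_n}\prod_{i=1}^{k-1}\frac1{w_{s+i}},\qquad k\ge1.\tag{1}$$

*Proof:* See Appendix A.

### B. Average AoI with Bounded Windows

For a finite cap $w$, define
$$\phi_w(x)=\Big(1-\frac1w\Big)\sum_{k\in\mathbb Z}xw^{-k}e^{-xw^{-k}},\qquad \mu=\frac{\phi_w(2N)}{N\log_wN}.\tag{2}$$
The function $\phi_w$ is continuous and positive, and $\phi_w(wx)=\phi_w(x)$.

**Theorem 1.** *For every window rule with a finite cap, the saturated network has $\bar\Delta=(1+o(1))/\mu$.*

*Proof:* See Appendix B.

**Remark 1.** Without freezing, each saturated node transmits in each slot with conditional probability at least $1/w$, independently of the others. A given node then succeeds with probability at most $(1-1/w)^{N-1}$ per slot, so its AoI is exponential in $N$.

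The chain of [1], with a constant window $w$ and no idle state, gives
$$\frac1{p_{\rm tx}}=1+\frac{w-1}{2(1-p_{\rm cl})},\qquad 1-p_{\rm cl}=(1-p_{\rm tx})^{N-1}.$$
Its mean service time is asymptotic to $2N^2/((w-1)\ln^2N)$. Decoupling therefore errs by a factor $N^{1-o(1)}$ here.

**Theorem 2.** *Fix a window rule with a finite cap and $\varepsilon\in(0,1)$. For all large $N$, the queued network has $\bar\Delta=\infty$ if $p\ge(1+\varepsilon)\mu$. If $p\le(1-\varepsilon)\mu$, then*
$$\frac1p-1\le\bar\Delta\le\frac1p+\frac{1+o(1)}{\mu-p}.$$
*In particular, $\inf_p\bar\Delta=\Theta(N\ln N)$.*

*Proof:* See Appendix C.

### C. Average AoI with Unbounded Windows

Larger windows shorten the rounds, so one might expect growing windows to remove the factor $\ln N$. They cannot do so for all $N$.

**Theorem 3.** *For every unbounded window rule, the saturated network has*
$$\limsup_{N\to\infty}\frac{\bar\Delta}{N\ln N}=\infty.$$

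*Proof:* See Appendix D.

The idea is as follows. If most windows are near a large value $V$, each slot of a round thins the contenders by a factor $V$. A unique survivor is then unlikely unless $N$ is close to a power of $V$. A rule can avoid this obstruction only if its window after a wait of $x$ rounds stays close to $x^{1/k}$ for one integer $k$. Binary exponential back-off has $k=1$, and linear back-off has $k=2$. For such rules we show that recent winners crowd out the nodes that have waited longest.

**Corollary 1.** *For a window rule with finite cap $w$, the saturated network has*
$$\limsup_{N\to\infty}\frac{\bar\Delta}{N\ln N}=c_w:=\frac1{\ln w\,\min_x\phi_w(x)}.$$
*Over all window rules, this upper limit is minimized exactly by those with cap 7, and $1.2370<c_7<1.2372$.*

*Proof:* The fractional parts of $\log_w(2N)$ accumulate at every point of $[0,1]$, so Theorem 1 gives the formula. Theorem 3 excludes unbounded rules. The finite caps are compared in Section IV. ∎

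## IV. Numerical Results

Poisson summation in the variable $\ln x$ gives
$$\frac{w\ln w}{w-1}\,\phi_w(x)=\sum_{j\in\mathbb Z}\Gamma\Big(1+\frac{2\pi ij}{\ln w}\Big)x^{-2\pi ij/\ln w}.$$
Let $m_w$ be the minimum of this series, so that $c_w=w/((w-1)m_w)$. For $j\ge1$, the coefficients of index $\pm j$ have modulus $\gamma_j=(j\zeta/\sinh j\zeta)^{1/2}$, where $\zeta=2\pi^2/\ln w$. Hence
$$|m_w-1+2\gamma_1|\le2\sum_{j\ge2}\gamma_j,\qquad m_w\le1-\gamma_1.\tag{3}$$
For the second bound, subtract $m_w$ from the series. The result is nonnegative, so its Fourier coefficients are bounded by its mean.

For $w\le5$ we have $c_w\ge w/(w-1)\ge1.25$. For $w\ge34$ we have $\gamma_1>0.2$, so $c_w>1.25$. The remaining caps need a finite evaluation of (3), in which the tail is controlled by $\gamma_j\le\sqrt j\,e^{-(j-1)\zeta/2}\gamma_1$.

| Cap $w$ | Bounds on $c_w$ |
|---|---|
| 6 | 1.2471 to 1.2478 |
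| **7** | **1.2370 to 1.2372** |
| 8 | 1.2375 to 1.2377 |
| 9 | 1.2409 to 1.2452 |
| 10 to 33 | above 1.25 |

The lower bounds for caps 7 and 8 come from direct evaluation of (2), which gives $\phi_7(0.57)<0.41543$ and $\phi_8(0.5)<0.3886$.

Thus the initial window 8 used in [1], if never doubled, comes within 0.1% of the best constant. These constants are asymptotic and do not identify the best cap for a particular $N$.

## V. Conclusion

Freezing counters on collisions reduces the saturated AoI under bounded windows from exponential order to $N\ln N$. Among nondecreasing rules chosen without knowledge of $N$, unbounded growth is worse by an unbounded factor along a sequence of network sizes, and cap 7 is asymptotically best in the worst case. We have not treated non-monotone rules, or unbounded rules with a packet rate tuned to $N$.

## Appendix

### A. Proof of Proposition 1

The transmitters in slot $i$ of a round are the nodes with bids at least $i$. This gives the first assertion.

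The second follows by induction on the rounds. An observed transmission pattern imposes a separate condition on the draws of each node, so independence is preserved. For a nonparticipant, $R_n$ decreases by one. A losing participant that ends in stage $s$ has drawn a nonzero counter, which is decremented once, so $R_n=w_s-1$. The winner has $R_n=w_0$. Finally, a bid of at least $k$ requires a zero counter followed by $k-1$ zero draws, which gives (1). ∎

We shall also use the following bound. Suppose that $z$ nodes each bid at least $j$ with probability at least $q$, independently. Splitting them into two halves gives
$$\Pr\{\text{second largest bid}<j\}\le2e^{-\lfloor z/2\rfloor q}.\tag{4}$$
This also bounds the probability of a win with a bid at most $j$.

### B. Proof of Theorem 1

Put $\ell=\log_wN$, $\phi=\phi_w(2N)$ and $t_0=\lceil\ln N\rceil$. Call a node *capped* if its window is $w$. Merging the capped stages makes the network a finite Markov chain. In this proof we condition on the full state, including the counters. Any slot can then be treated as the start of a round, and all estimates are uniform in the starting state.

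*1) The participants.* Define the *free run* of a node by following its draws as though it never won. Measured in rounds, the free runs are independent. After a bounded number of rounds each is capped, and its participations form a renewal process with gaps uniform on $\{1,\dots,w-1\}$. By the renewal theorem, it participates in round $t_0$ with probability $2/w+o(1)$.

A node follows its free run until it wins, and at most $t_0$ nodes win before round $t_0$. Call a round *balanced* if it has $(2/w\pm\varepsilon_N)N$ participants, of which at most $\sqrt N$ are uncapped. By Hoeffding's inequality, there is $\varepsilon_N\to0$ for which round $t_0$ is balanced except with probability $N^{-2}$. By the Markov property, the same holds for each later round.

*2) One round.* The bid of a participant satisfies
$$w^{1-k}\le\Pr\{b\ge k\}\le Cw^{1-k},$$
with equality on the left if it is capped. A union bound therefore gives, from any state,
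$$\Pr\{\text{length}>\ell+j\}\le Ce^{-cj}.\tag{5}$$
Together with (4), this shows that $\mathbb E|\text{length}-\ell|=O(1)$ in a balanced round.

A capped participant $n$ wins a balanced round with probability
$$\sum_{k\ge1}\Big(1-\frac1w\Big)w^{1-k}\prod_{n'\ne n}\big(1-\Pr\{b_{n'}\ge k\}\big)=(1+o(1))\frac{w\phi}{2N}.\tag{6}$$
Indeed, the terms with $w^{1-k}\ge N^{-1/2}$ total $O(e^{-c\sqrt N})$. In the other terms, the product is $\exp(-(1+o(1))2Nw^{-k})$ uniformly in $k$, and $\phi_w$ is uniformly continuous in $\ln x$. The same estimates show that an uncapped participant wins with probability $O(1/N)$. A balanced round thus has a winner with probability $(1+o(1))\phi$.

*3) The time to delivery.* Let $H_n$ be the number of slots until node $n$ delivers. Fix $y>0$, and consider the $r=\lfloor yN/\phi\rfloor$ rounds after the first $t_0$. With probability $1-o(1)$:

- all of these rounds are balanced;
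- the free run of node $n$ participates in $(2/w+o(1))r$ of them;
- the first $t_0+r$ rounds occupy $(1+o(1))y/\mu$ slots.

Applying (6) at successive participations gives
$$\Pr\{H_n>y/\mu\}=e^{-y}\Pr\{n\text{ wins none of the first }t_0\text{ rounds}\}+o(1).\tag{7}$$
The average over $n$ of the probability on the right is at least $1-t_0/N$. So the average of $\Pr\{\Delta_n(m)>y/\mu\}$ is $e^{-y}+o(1)$, uniformly in $m>y/\mu+1$. Iterating the upper bound in (7) with $y=1$ gives a uniform exponential tail for $\mu\Delta_n(m)$. The theorem follows by dominated convergence. ∎

### C. Proof of Theorem 2

*1) Arrivals during a round.* Let $p\le\mu$, so that $Np=O(1/\ell)$. A packet arriving in slot $i$ of a round can be transmitted in slot $j>i$ of that round only if its first $j-i$ draws are zero. This has probability at most $2^{i-j}$. Count slots from the start of the round, and let $J_j$ be the number of arrivals with this property. The $J_j$ are independent of the participants' bids, and
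$$\mathbb EJ_j\le Np,\qquad \mathbb E(3/2)^{J_{a+1}+\dots+J_{a+j}}\le e^{CNpj}.$$
By the first bound, a unique highest bidder still wins with probability $1-o(1)$. By the second, the round outlasts the largest bid by more than $j$ slots with probability at most $(3/4)^j$. Hence (5) still holds.

It follows that $t_0$ rounds see at most $\ln^4N$ arrivals, except with probability $o(N^{-2})$. Step 1 of Appendix B therefore applies, with only the upper bound on the number of participants. Removing competitors increases the left side of (6). Step 3 then gives, for any nonempty node and any starting state,
$$\Pr\{H_n>y/\mu\}\le e^{-y}+o(1).\tag{8}$$

*2) Rates below $\mu$.* Fix a small $y>0$. Let $S^*$ be $\lceil y/\mu\rceil$ times a geometric variable on $\{1,2,\dots\}$ with success probability $y(1-y)$. By (8), for large $N$, each service time is stochastically at most $S^*$ given the past. It is also unaffected by later arrivals at the same node.

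We can thus bound the service times of a node by independent copies of $S^*$ that are independent of its arrivals. Departure times are monotone in the service times, so the AoI is at most that of this Geom/G/1 queue.

Let $X$ be the inter-arrival time before a packet and $T$ its system time. The area formula [1, App. C] gives the average AoI of the queue as $1/p+p\,\mathbb E[XT]+O(1)$. Lindley's recursion makes $T$ nonincreasing in $X$, so $p\,\mathbb E[XT]\le\mathbb ET$. The Pollaczek–Khinchine formula and $\mathbb E(S^*)^2\le2(\mathbb ES^*)^2$ give
$$\mathbb ET\le\mathbb ES^*+\frac{p\,\mathbb E(S^*)^2}{2(1-p\,\mathbb ES^*)}\le\frac1{1/\mathbb ES^*-p}.$$
Since $1/\mathbb ES^*=(1-y+o(1))\mu$, letting $y\to0$ proves the upper bound. The lower bound holds because the AoI is at least the time since the last arrival.

*3) Rates above $\mu$.* Suppose that every colliding node draws 1 and every stage-0 draw is 0. From any state, the saturated network then reaches the state in which all nodes are capped and all counters are zero. So it has a single recurrent class. By symmetry, the ergodic theorem and Step 2 of Appendix B, each saturated node delivers at the almost sure rate $(1+o(1))\mu<p$.

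In the queued network, the same draws together with arrivals in every slot make all queues arbitrarily long. From sufficiently long queues, the strong law shows that with positive probability no queue ever empties and all grow linearly. The AoI then grows linearly too, so $\bar\Delta=\infty$. ∎

### D. Proof of Theorem 3

#### 1) Preliminaries

Put $\tau_s=w_0+\dots+w_{s-1}$. For $\tau_s\le x<\tau_{s+1}$, write $s(x)=s$ and $W(x)=w_s$.

A *cycle* of a node runs from the round after a win to its next win. The *seniority* of the node is the number of completed rounds in its current cycle. Attach independent draws $\xi_0,\xi_1,\dots$ to each round, for use by the cycle that starts there. The initial cycles have their own draws. The stage-$s$ attempt of a cycle, if it is made, occurs at seniority $Y_s=\xi_0+\dots+\xi_s<\tau_{s+1}$.

We need four facts.

**(F1)** Once $x$ rounds have passed, at most $\lceil x\rceil$ nodes have seniority below $x$, because a round has at most one winner. Every other node is in a stage at least $s(x)$.

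**(F2)** If $(k-1)W(x)\le x/2$, then $s(x/2)+k-1\le s(x)$. By (1), a node in a stage at most $s(x/2)$ then bids at least $j$ with conditional probability at least $W(x)^{-j}$, for each $j\le k$.

**(F3)** Suppose a node has window at least $V$. By Wald's identity, its current cycle has at most $3+2D/V$ expected participations in the next $D$ rounds. Each gives a bid above $k$ with probability at most $V^{-k}$.

**(F4)** We have $\Pr\{Y_{s(x)}\le x/8\}\le e^{-x/(32W(x))}$. This is a Chernoff bound for summands in $[0,W(x)]$ whose total mean is at least $x/4$.

**Lemma 1.** *Let $K\ge100$ and let $J$ be a fixed interval of $u$ rounds. Consider its first $z$ distinct winners, or all of them if there are fewer. Except with probability $e^{-y}$, at most*
$$4z/\sqrt K+2ue^{-\sqrt K/32}+y$$
*of these nodes exceed stage $s(Ku)$ between their first win in $J$ and the end of $J$.*

*Proof:* Put $s=s(Ku)$ and let $B$ be the number of such nodes. Each makes a stage-$s$ attempt within $J$, in a cycle that starts in $J$.

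If $w_s\le u\sqrt K$, we use that this requires $Y_s\le u$. By (F4), each of the $u$ independent sequences attached to $J$ has this property with probability at most $e^{-\sqrt K/32}$. Hence $\mathbb Ee^B\le\exp(2ue^{-\sqrt K/32})$.

If $w_s>u\sqrt K$, consider one of the nodes in a round after its first win. It can make a stage-$s$ attempt in two ways. Either it is in stage $s$ with a zero counter, where $R_n\ge w_s-u$, or it is in a lower stage and $\xi_s=0$. These events are conditionally independent across nodes and have probability at most $2/w_s$. Hence $\mathbb Ee^B\le\exp(4uz/w_s)\le\exp(4z/\sqrt K)$.

Markov's inequality finishes both cases. ∎

Now fix a late slot $m$. Call the first round that starts at or after it round 0, and condition on $\mathcal F_0$. For fixed $N$, at least $N$ rounds precede it with probability tending to one as $m\to\infty$. We may therefore use (F1) for all $x\le N$.

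If the expected number of distinct winners in the next $M$ slots is $o(N)$, uniformly in $\mathcal F_0$, then
$$\bar\Delta\ge(1-o(1))M.\tag{9}$$
A bound over the next $M$ rounds also suffices. Below, "w.h.p." means with probability $1-o(1)$, uniformly in $\mathcal F_0$.

#### 2) Very large windows

Suppose that $V=W(x)\ge x\ln^2x$ for arbitrarily large $x$, and take $N=2\lceil x\rceil$. By (F1), at least half of the nodes have seniority at least $x$ and window at least $V$ in round 0.

If such a node has $R_n<V/2$, it has already been silent for at least $V/2-1$ rounds. Otherwise it stays silent for $\lfloor V/4\rfloor$ more rounds with probability at least $1/2$. Averaging the AoI at slots $m$ and $m+\lfloor V/4\rfloor-1$ gives $\bar\Delta\ge cV$, which is at least of order $N\ln^2N$.

We may thus assume that $W(x)\le x\ln^2x$ for all large $x$.

#### 3) Gaps between powers

Write $V=W(x)$ and $A=\ln V$. Call $x$ a *gap* if some integer $k\ge1$ satisfies
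$$V^k\le x/A^{10}\qquad\text{and}\qquad W(x/A^5)^{k+1}\ge x.\tag{10}$$
Suppose there are arbitrarily large gaps. Along them $A\to\infty$. Set
$$N=\lceil x/A^4\rceil,\qquad D=\lceil x/A^2\rceil,\qquad M=\lfloor kD/4\rfloor.$$
Since $\ln x\le2kA$, we have $M/(N\ln N)\to\infty$. We show that $o(N)$ distinct nodes win in $M$ slots.

Note that $x/V\ge A^{10}V^{k-1}\ge A^{10}k\ge\frac12A^9\ln x$. So (F2) applies. Also, by (F4), w.h.p. all sequences attached to the first $M+D$ rounds have $Y_{s(x/2)}>x/16\ge2D$. In that case, during these rounds, every winner stays in a stage at most $s(x/2)$ for $2D$ rounds after its win.

Let $j=\lfloor k/2\rfloor$ and $z=\lceil AV^j\rceil$. Let $\rho$ be the first round such that $z$ distinct nodes have won in $[\max(0,\rho-D),\rho)$. At most $kz$ distinct nodes win before round $\min(\rho,M)$, and $kz=o(N)$ because $N\ge A^6V^k$.

Suppose $\rho<M$. By (F2) and (4), a round with $z$ nodes in stages at most $s(x/2)$ is longer than $k/2$ slots, except with conditional probability $2e^{-cA}$. Hence w.h.p. the rounds in $[\rho,\rho+D)$ occupy at least $M$ slots. Every winner in these rounds belongs to one of four classes.

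- The first $\lceil N/A\rceil$ distinct winners.
- Later winners with a bid at most $k$. By (F2) and (4), applied to the first class, such a win has probability at most $2e^{-cA^5}$ per round. Moreover $De^{-cA^5}=o(N)$.
- Nodes with seniority below $x/A^5$ in round $\rho$. There are $o(N)$ of them by (F1).
- Other nodes, whose next win has a bid above $k$. By (F3) and (10), a given node is in this class with probability at most $3/W(x/A^5)+2D/x=o(1)$.

Thus (9) proves the theorem in this case.

#### 4) Rules without gaps

Suppose there are no large gaps. We claim that, for some fixed integer $k\ge1$ and all large $x$,
$$\ln^{-10}x\le f(x):=\frac{x}{W(x)^k}\le\ln^{10}x.\tag{11}$$

The function $g(x)=\ln x/\ln W(x)$ is right-continuous and increases continuously between downward jumps. Suppose $g(x_1)\le k+\frac14$ for some $k\ge1$ and some large $x_1$. We show that $g<k+\frac12$ from then on.

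Otherwise there is a first $x>x_1$ with $x=V^{k+1/2}$. Since $x_1\le V^{k+1/4}\le x/A^5$, we have $g(x/A^5)<k+\frac12$. This gives
$$W(x/A^5)^{k+1}\ge V^{k+1}A^{-7}\ge x.$$
Also $V^k=xV^{-1/2}\le x/A^{10}$. So $x$ is a gap, a contradiction. How large $x_1$ must be does not depend on $k$.

It follows that $g$ is bounded. Let $k$ be the least positive integer such that $g\le k+\frac14$ at arbitrarily large points. Eventually $g<k+\frac12$, so the second condition in (10) holds. If $f(x)>\ln^{10}x$, then $A\le\ln x$ and the first condition holds too. This proves the upper bound in (11).

For $k=1$, the lower bound follows from Step 2. For $k\ge2$, eventually $g>k-\frac34$, so the first condition in (10) holds with $k-1$ in place of $k$. The second must then fail, which gives $W(x/\ln^5x)^k<x$. This implies the lower bound.

#### 5) Crowding by recent winners

It remains to treat rules that satisfy (11). Define
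$$F(N)=\sup\{f(x):N/\ln N\le x\le N\ln^3N\},\qquad \alpha=\liminf_{N\to\infty}\frac{\ln F(N)}{\ln\ln N}.$$
Then $|\alpha|\le10$. Let $N\to\infty$ along a sequence that attains the lower limit, and put
$$L=\ln N,\quad M=\lceil NL^2\rceil,\quad D=\lceil N^{1/(2k)}\rceil,\quad K=L^{0.1},\quad \delta=L^{-\alpha-1/2}.$$
We will show that $o(N)$ distinct nodes win in $M$ rounds.

Let $\pi_{n,t}=\Pr\{b_n\ge k\mid\mathcal F_t\}$. Then $\sigma_t=\prod_n(1-\pi_{n,t})$ is the conditional probability that no bid reaches $k$. Write $\sigma(I)=\sum_{t\in I}\sigma_t$. For $0\le j\le65$, put $u_j=\lceil D^{1-j/130}\rceil$, and let $G_j(t)$ be the sum of $\pi_{n,t}$ over nodes of seniority at least $u_j$. Let $\rho$ now be the first round such that $\lceil N/L\rceil$ distinct nodes have won in $[0,\rho)$.

The following statements hold together w.h.p.

**(a)** In every round of $[\rho,M)$, at least $N/(2L)$ nodes are in stages at most $s(KM)$.

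**(b)** Let $J\subset[0,M)$ be any interval of length $u\in[u_{65},D]$, and let $z\le u$. At most $z/4+uL^{-30}$ of the first $z$ distinct winners in $J$ are above stage $s(Ku)$ at its end.

**(c)** For every interval $J\subset[0,M)$ and every $j$, nodes of seniority at least $u_j$ win at least $\frac12\sum_{t\in J}\sigma_tG_j(t)-L^2$ rounds of $J$.

Statements (a) and (b) follow from Lemma 1 with $y=L^2$ and a union bound. For (c), the indicator $\eta_t$ of such a win has conditional mean at least $\sigma_tG_j(t)$. Hence $\exp\sum_t(\frac12\sigma_tG_j(t)-\eta_t)$ is a supermartingale, and each instance of (c) fails with probability at most $e^{-L^2}$.

**Lemma 2.** *If (a)–(c) hold and $N$ is large, every interval $I\subset[\rho,M)$ of $D$ rounds has $\sigma(I)\le\delta D$.*

*Proof:* Suppose $\sigma(I)>\delta D$, and let $I_0=\{t\in I:\sigma_t\ge\delta/2\}$. Then $\sigma(I_0)>\delta D/2$, and
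$$\sum_n\pi_{n,t}\le\ln(2/\delta)\le L\qquad\text{for }t\in I_0.\tag{12}$$
Let $I_{j+1}$ consist of those $t\in I_j$ for which
$$\sigma\big(I_j\cap[t-u,t)\big)\ge\delta u/1000\quad\text{for all integers }u\in[u_{65},D].$$

We bound the loss by the usual one-sided covering argument. Choose the last removed point $t$ and a length $u$ for which the condition fails. Repeat among the removed points below $t-u$. The resulting intervals $[t-u,t]$ are disjoint, cover the removed points, and have total length at most $2D$. In each, $I_j$ has $\sigma$-mass at most $\delta u/1000+1\le\delta u/500$. So a step loses at most $\delta D/250$, and $I_{65}$ is nonempty.

We now prove by induction that
$$G_j(t)\ge\lambda_j:=L^{-15+j/4}\qquad\text{for }t\in I_j.$$
For $j=0$, (a), (F1), (F2) and (11) give
$$G_0(t)\ge\Big(\frac N{2L}-D\Big)W(2KM)^{-k}\ge L^{-15}.$$

Let $t\in I_{j+1}$, and let $u$ be an integer in $[L^{30}u_{j+1},u_j]$. Note that $\delta\lambda_j\ge L^{-26}$. By (c) and the induction hypothesis, nodes of seniority at least $u_j$ win at least $z=\lceil\delta\lambda_ju/3000\rceil$ rounds of $[t-u,t)$. These winners are distinct, because $u\le u_j$.

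By (b) and (F1), at least $z/2$ nodes in round $t$ therefore have seniority in $[uL^{-30},u)$ and stage at most $s(Ku)$. By (F2), their contribution to $G_{j+1}(t)$ is at least
$$\tfrac z2\,W(2Ku)^{-k}\ge c\,\delta\lambda_jf(2Ku)/K.\tag{13}$$

Choose $\Theta(L/\ln L)$ integers $v\in[L^{32}u_{j+1},L^{-3}u_j]$ with successive ratios at least $L^{40}$. Each has $\ln v=\Theta(L)$. By the definition of $\alpha$, there is $x\in[v/L,vL^3]$ with $f(x)\ge L^{\alpha-o(1)}$. Take $u=\lfloor x/(2K)\rfloor$, so that $f(2Ku)\ge f(x)/2$.

The seniority ranges for these values of $u$ are disjoint. Summing (13) gives
$$G_{j+1}(t)\ge\lambda_j\,\delta L^{\alpha+0.9-o(1)}=\lambda_jL^{0.4-o(1)}\ge\lambda_{j+1}.$$
Thus $G_{65}(t)\ge L^{5/4}$ on $I_{65}$, which contradicts (12). ∎

#### 6) Counting the winners

We may ignore the nodes that win before round $\rho+DL^{12}$ and those with seniority below $N/L$ in round $\rho$, since there are $o(N)$ of them. Every other node has window at least $V:=W(N/L)=N^{1/k+o(1)}$ in round $\rho$.

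If $k\ge2$, then (a), (F2) and (4) bound the probability of a win with a bid below $k$ by $2\exp(-N^{1/k-o(1)})$ per round. W.h.p. no such win occurs in $[\rho,M)$. By (F3), a remaining node bids above $k$ in its current cycle, before round $M$, with probability at most $(3+2M/V)V^{-k}=o(1)$.

It remains to bound the probability that the next win of such a node has bid exactly $k$. Let $\theta$ be the first $t\in[\rho+D-1,M)$ with $\sigma((t-D,t])>\delta D$, or $M$ if there is none. The event $\{t<\theta\}$ belongs to $\mathcal F_t$, and $\theta=M$ w.h.p. by Lemma 2. So we need only count rounds in $[\rho+DL^{12},\theta)$.

Split the rest of the node's cycle, from round $\rho$, into *countdowns*, each ending with a participation. Consider one that starts in stage $s$ with $R_n=R$. We may assume $R\ge DL^{12}$. Indeed, a first countdown with smaller $R$ ends in the ignored rounds, and all later ones have $R\ge V-1$.

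The probability that the countdown ends when $R_n\le RL^{-11}$, with a bid at least $k$, is at most $L^{-11}w_s^{1-k}\le\delta w_s^{1-k}$. In any earlier round, the conditional probability of winning with bid $k$ is at most
$$\frac{\pi_{n,t}\sigma_t}{1-\pi_{n,t}}\le\frac{2\sigma_tw_s^{1-k}}{R_n}.$$
These earlier rounds form $O(\ln L)$ intervals on which $r<R_n\le2r$, with $r\ge D$. The counted rounds of such an interval have $\sigma$-mass $O(\delta r)$. The whole countdown thus contributes $O(\delta w_s^{1-k}\ln L)$.

We finally sum $w_s^{1-k}$ over the countdowns. Each stage has at most one, and $w_s^{1-k}=\int_{\tau_s}^{\tau_{s+1}}f(x)\,dx/x$. The stages below $s(M)$ therefore contribute at most
$$V^{1-k}+\int_{N/L}^Mf(x)\,\frac{dx}x\le V^{1-k}+4F(N)\ln L.$$
By (F3), the later stages contribute at most $4V^{1-k}+2F(N)$ in expectation.

We also have $V^{1-k}\le F(N)$. For $k\ge2$ this follows from (11). For $k=1$, put $s=s(N/L)$. Step 2 gives $\tau_{s+1}\le NL^3$, and the left limit of $f$ at $\tau_{s+1}$ is $\tau_{s+1}/w_s\ge1$.

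The probability in question is therefore $O(\delta F(N)\ln^2L)=L^{-1/2+o(1)}$. So the expected number of distinct winners in $M$ rounds is $o(N)$, and (9) gives $\bar\Delta\ge(1-o(1))N\ln^2N$ along the chosen sequence. This completes the proof of Theorem 3. ∎

## References

[1] L. Li, Y. Dong, C. Pan, and P. Fan, "Age of information of CSMA/CA based wireless networks," arXiv:2303.02419, 2023.

[2] S. Kaul, R. Yates, and M. Gruteser, "Real-time status: How often should one update?" in *Proc. IEEE INFOCOM*, 2012.

[3] G. Bianchi, "Performance analysis of the IEEE 802.11 distributed coordination function," *IEEE J. Sel. Areas Commun.*, vol. 18, no. 3, 2000.

[4] C. H. Foh and J. W. Tantra, "Comments on IEEE 802.11 saturation throughput analysis with freezing of backoff counters," *IEEE Commun. Lett.*, vol. 9, no. 2, 2005.

[5] X. Ma and X. Chen, "Performance analysis of IEEE 802.11 broadcast scheme in ad hoc wireless LANs," *IEEE Trans. Veh. Technol.*, vol. 57, no. 6, 2008.

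[6] I. Tinnirello, G. Bianchi, and Y. Xiao, "Refinements on IEEE 802.11 distributed coordination function modeling approaches," *IEEE Trans. Veh. Technol.*, vol. 59, no. 3, 2010.

[7] Y. Yang and T.-S. P. Yum, "Delay distributions of slotted ALOHA and CSMA," *IEEE Trans. Commun.*, vol. 51, no. 11, 2003.

[8] L. Barletta, F. Borgonovo, and I. Filippini, "The throughput and access delay of slotted-Aloha with exponential backoff," *IEEE/ACM Trans. Netw.*, vol. 26, no. 1, 2018.

[9] D. J. Aldous, "Ultimate instability of exponential back-off protocol for acknowledgment-based transmission control of random access communication channels," *IEEE Trans. Inf. Theory*, vol. 33, no. 2, 1987.

[10] J. Håstad, T. Leighton, and B. Rogoff, "Analysis of backoff protocols for multiple access channels," *SIAM J. Comput.*, vol. 25, no. 4, 1996.

[11] L. A. Goldberg and J. Lapinskas, "The instability of all backoff protocols," arXiv:2602.21315, 2026.

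[12] R. Combes, F. Mathieu, and T. Bonald, "Exponential backoff: Meta-stability and implicit admission control," arXiv:2609.37073, 2026.

[13] A. Maatouk, M. Assaad, and A. Ephremides, "Minimizing the age of information in a CSMA environment," arXiv:1901.00481, 2019.

[14] B. Eisenberg, G. Stengle, and G. Strang, "The asymptotic probability of a tie for first place," *Ann. Appl. Probab.*, vol. 3, 1993.

[15] P. Kirschenhofer and H. Prodinger, "The number of winners in a discrete geometrically distributed sample," *Ann. Appl. Probab.*, vol. 6, 1996.

[16] G. Wikstrand, T. Nilsson, and M. S. Dougherty, "Prioritized repeated eliminations multiple access: A novel protocol for wireless networks," in *Proc. IEEE INFOCOM*, 2008.
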